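\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmpl}[thm]{Example}

\newcommand{\Rt}{\widetilde{R}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\Nzero}{\mathbb{N}_0}

\begin{document}

\title{A Short Proof of the Uniprocessor EDF-Like Schedulability Tests for
Self-Suspending Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timing guarantees for self-suspending real-time tasks have often turned out to
be wrong, so their proofs should be easy to check. G\"unzel, Chen and Chen gave
two sufficient schedulability tests for preemptive uniprocessor EDF-Like (EL)
scheduling, one with a fixed and one with a variable analysis window. Both apply
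to independent sporadic tasks with dynamic self-suspension and arbitrary
deadlines, where the jobs of each task are served in release order. Their
derivation takes fourteen auxiliary results and two inductions over the job
priorities.

In this work, both tests and their response-time bounds are proved in the same
generality from one counting lemma and one argument by contradiction. The lemma
counts units of execution instead of jobs and needs no case distinction. The
argument examines the earliest instant at which a claimed bound is exceeded. It
also allows each task to use its own test, and priority ties to be resolved
differently at different times.
\end{abstract}

\section{Introduction}

A real-time task issues a stream of jobs, each with a deadline, and a
schedulability test certifies in advance that none of these deadlines will be
missed. A job is \emph{self-suspending} if it may leave the processor before it
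is complete, e.g., to wait for an accelerator. Worst-case scenarios known from
ordinary tasks do not carry over to such jobs, and many published analyses have
had to be corrected or withdrawn~\cite{review}. We consider the \emph{dynamic}
model, which limits only the total suspension time of each job.

For task-level fixed priorities, a suspending task can be analyzed as a task
whose release jitter is its response-time bound minus its worst-case execution
time, see Bletsas~et~al.~\cite{errata} and Chen~et~al.~\cite{unifying}. For
Earliest-Deadline-First (EDF) scheduling, an early test was refuted
in~\cite{counter}, and further analyses were developed
in~\cite{edf20,aromolo,requirement}.

\emph{EDF-Like} (EL) scheduling ranks jobs by priority points~\cite{leontyev},
which lie at a task-specific offset from the release. EDF and
First-In-First-Out (FIFO) are special cases. The main results of G\"unzel, Chen
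and Chen~\cite[Theorems~23 and~26]{source} are two suspension-aware tests that
hold for all offsets and for arbitrary deadlines. A conference version with
von~der~Br\"uggen appeared as~\cite{conference}. Wang~et~al.~\cite{wang} later
proposed other tests for EL scheduling. One of these was refuted by
Frichert~et~al.~\cite{frichert}, who also apply the fixed-window test
of~\cite{conference} as an established result.

The closest earlier proof is thus the original one, and we know of no proof by
another route. All statement numbers and detailed comparisons below refer
to~\cite{source}; we have not compared with the text of~\cite{conference}. The
tests are due to those authors. Our contribution is the proof, which invokes no
result from the literature.

\noindent\textbf{\underline{Contributions}:} For the preemptive uniprocessor
model of~\cite{source}, recalled in Section~\ref{sec:model}, we show the
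following.
\begin{itemize}
\item Section~\ref{sec:interference} obtains the interference bound of both
tests from a single double count.
\item Section~\ref{sec:main} proves one response-time theorem by examining the
first overrun. The two tests follow by substitution in
Sections~\ref{sec:fixed} and~\ref{sec:variable}.
\item Section~\ref{sec:dominance} gives a task set that this theorem accepts
and both tests reject. Section~\ref{sec:comparison} explains which parts of the
original proof become unnecessary.
\end{itemize}

\section{System Model}
\label{sec:model}

Independent tasks $\tau_1,\dots,\tau_n$ share one processor in continuous time.
Task $\tau_i=(C_i,S_i,D_i,T_i)$ satisfies $0\le C_i\le D_i$, $S_i\ge0$ and
$T_i>0$. No relation between $D_i$ and $T_i$ is assumed. The jobs
$\tau_{i,1},\tau_{i,2},\dots$ have release times with
$r_{i,j+1}\ge r_{i,j}+T_i$. Each job executes for at most $C_i$ and is suspended
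for at most $S_i$ time units, in any interleaving. Its finishing time is
$f_{i,j}$, which is $\infty$ if it never finishes, and its \emph{response time}
is $f_{i,j}-r_{i,j}$. The task set is \emph{schedulable} if, in every schedule,
no job of any $\tau_i$ has a response time above $D_i$.

A job is \emph{active} during $[r_{i,j},f_{i,j})$. The jobs of a task are served
and finish in release order: only the oldest active one, called the
\emph{current} job, may execute or suspend. It finishes as soon as it has no
execution or suspension left. A current job is \emph{ready} when it is not
suspended.

\begin{defn}[EL scheduling]\label{def:el}
Given $\Pi_1,\dots,\Pi_n\in\mathbb{R}$, the \emph{priority point} of
$\tau_{i,j}$ is $r_{i,j}+\Pi_i$. Whenever there are ready jobs, the processor
executes one whose priority point is smallest among them. Ties may be resolved
in any way at each instant.
\end{defn}

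We write $\ceil{z}^+=\max(\ceil{z},0)$, and $|A|$ for the total length (Lebesgue
measure) of a set $A$ of instants. Two properties are immediate from the model.
\begin{itemize}
\item \textbf{P1:} An interval $[\alpha,\beta)$ or $(\alpha,\beta]$ contains at
most $\ceil{(\beta-\alpha)/T_i}^+$ releases of $\tau_i$.
\item \textbf{P2:} A job of $\tau_i$ spends at most $C_i+S_i$ time units
executing or suspended. If it is still active at time $z$, it has spent strictly
less than that before $z$.
\end{itemize}
In the degenerate case $C_i+S_i=0$, all jobs of $\tau_i$ finish on release and
are never active, so P2 holds as well.

\section{Proof of the Schedulability Tests for EL Scheduling}
\label{sec:proof}

Fix real numbers $\Rt_1,\dots,\Rt_n$, the response-time bounds to be verified.
The job under analysis will belong to $\tau_k$ and be released at time $0$. Its
analysis window will start at some time $x<D_k$, and $a\in\Nzero$ earlier jobs
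of $\tau_k$ will be taken into account. Both tests of~\cite{source} are built
from the following terms:
\begin{align*}
G_k^i &:= \min(D_k-C_i,\ \Pi_k-\Pi_i),\\
N_k^i(x) &:= \ceil{\frac{G_k^i+\Rt_i-x}{T_i}}^+,\\
m_k(a,x) &:= \min\left(a+1,\ \ceil{\frac{D_k-x}{T_k}}\right),\\
\Phi_k(a,x) &:= x+m_k(a,x)(C_k+S_k)+\sum_{i\ne k}N_k^i(x)\,C_i .
\end{align*}
We first show that $N_k^i(x)\,C_i$ bounds the interference from $\tau_i$. We
then show that an overrun would require more activity in the window
$[x,\Phi_k(a,x))$ than the tasks can supply.

\subsection{Upper Bound on the Interference}
\label{sec:interference}

Number the units of execution of each job from $0$ to $C_i$. For a fixed number
$u$, we ask how many jobs can execute their unit $u$ inside $[x,D_k)$.

\begin{lem}[Interference Bound]\label{lem:count}
Let $C_i\le\Rt_i$ and $x<D_k$. For each $j$ with $r_{i,j}\le\Pi_k-\Pi_i$, let
$A_j\subseteq[r_{i,j},r_{i,j}+\Rt_i)$ be a measurable set with $|A_j|\le C_i$.
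Then
\[
\sum_j |A_j\cap[x,D_k)|\ \le\ N_k^i(x)\,C_i .
\]
\end{lem}

\begin{proof}
As $C_i\le\Rt_i$, we may enlarge each $A_j$ within its interval until
$|A_j|=C_i$. Put $e_j(t):=|A_j\cap(-\infty,t)|$. The $j$-th summand is the
length of
\[
U_j:=[e_j(x),e_j(D_k))\subseteq[0,C_i).
\]
Let $u\in U_j$. More than $u$ units of $A_j$ lie before $D_k$, so
$r_{i,j}+u<D_k$. At least $C_i-u>0$ units lie at or after $x$, so
$x+C_i-u\le r_{i,j}+\Rt_i$. Moreover,
$r_{i,j}+u-C_i<r_{i,j}\le\Pi_k-\Pi_i$. These three inequalities give
\begin{equation}\label{eq:range}
x-\Rt_i\ \le\ r_{i,j}+u-C_i\ <\ G_k^i .
\end{equation}
By P1, each $u\in[0,C_i)$ therefore lies in at most $N_k^i(x)$ of the intervals
$U_j$. Integrating over $u$ yields $\sum_j|U_j|\le N_k^i(x)\,C_i$.
\end{proof}

\subsection{Examination of the First Overrun}
\label{sec:main}

\begin{thm}[Sufficient Schedulability Test]\label{thm:main}
Consider a task set under EL scheduling as in Section~\ref{sec:model}. Suppose
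that for every $k$ there are $\tilde a_k\in\Nzero\cup\{\infty\}$ and, for each
integer $0\le a\le\tilde a_k$, a point $x_k^a\in[-aT_k,D_k)$ such that
\begin{align}
\Phi_k(a,x_k^a)&\le\Rt_k\le D_k &&\text{for all these } a,\label{eq:A}\\
\Phi_k(a,x_k^a)&\le T_k &&\text{if } a=\tilde a_k<\infty.\label{eq:B}
\end{align}
Then, for every $k$, each job of $\tau_k$ has response time at most $\Rt_k$. In
particular, the task set is schedulable.
\end{thm}

\begin{proof}
Condition~\eqref{eq:A} with $a=0$ gives $\Rt_i\ge C_i$ for all $i$. If the claim
fails in some schedule, then a job of some task $\tau_i$ is still active $\Rt_i$
time units after its release. Only finitely many jobs are released before any
given time, so there is an earliest instant $t^*$ at which this happens, say to
the job $J$ of $\tau_k$. By the choice of $t^*$, all jobs satisfy
\begin{equation}\label{eq:young}
\tau_{i,j}\text{ active at }t<t^*\ \Longrightarrow\ t<r_{i,j}+\Rt_i .
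\end{equation}

\textbf{The window.} Let $J_0,\dots,J_p=J$ be the longest run of consecutive
jobs of $\tau_k$ ending in $J$ such that $J_{q-1}$ is active at the release of
$J_q$ for $q=1,\dots,p$. Put
\[
a:=\min(p,\tilde a_k),\qquad x:=x_k^a,\qquad y:=\Phi_k(a,x),
\]
and measure time from the release of $J_a$. Since $J$ is released at or after
time $0$, we have
\begin{equation}\label{eq:window}
x\le y\le\Rt_k\le\min(D_k,t^*).
\end{equation}
The job $J_a$ is active at some time $z\ge y$. If $a=p$, take $z=t^*$. Otherwise
$a=\tilde a_k$, and the release time $z$ of $J_{a+1}$ satisfies
$z\ge T_k\ge y$ by~\eqref{eq:B}.

The job $J_0$ is released no later than $-aT_k\le x$. As the run is longest, all
earlier jobs of $\tau_k$ are finished at that release. From then until $z$, one
of $J_0,\dots,J_a$ is always active. So at each $t\in[x,y)$ one of them is
current, and its priority point is at most $\Pi_k$. By Definition~\ref{def:el},
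at time $t$
\begin{itemize}
\item[(i)] this job is executing or suspended, or
\item[(ii)] a job $\tau_{i,j}$ with $i\ne k$ and $r_{i,j}\le\Pi_k-\Pi_i$ is
executing.
\end{itemize}

\textbf{The count.} By~\eqref{eq:young} and~\eqref{eq:window}, a job occurring
in~(i) is released in $(x-D_k,0]$. By P1, at most $m_k(a,x)$ of the jobs
$J_0,\dots,J_a$ are released there. One of them is $J_a$, which is active at
$z\ge y$. By P2, (i) thus holds for \emph{strictly} less than
$m_k(a,x)(C_k+S_k)$ time units.

For~(ii), fix $i\ne k$, and let $A_j$ be the set of instants in $[x,y)$ at which
$\tau_{i,j}$ executes. By~\eqref{eq:young} and~\eqref{eq:window}, $A_j$ is
contained in both $[r_{i,j},r_{i,j}+\Rt_i)$ and $[x,D_k)$. By
Lemma~\ref{lem:count}, $\tau_i$ accounts for at most $N_k^i(x)\,C_i$ time units
of~(ii). Altogether,
\[
y-x<m_k(a,x)(C_k+S_k)+\sum_{i\ne k}N_k^i(x)\,C_i=y-x,
\]
which is a contradiction.
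\end{proof}

\subsection{Fixed Analysis Window}
\label{sec:fixed}

The first test starts the window at the same offset for all jobs of a task.

\begin{cor}[{\cite[Theorem~23]{source}}]\label{cor:fixed}
In the model of Section~\ref{sec:model}, suppose that for every $k$ there is
$b_k\in[0,D_k)$ with
\begin{multline*}
\ceil{\frac{D_k-b_k}{T_k}}(C_k+S_k)+b_k\\
+\sum_{i\ne k}\ceil{\frac{G_k^i+\Rt_i-b_k}{T_i}}^+C_i\ \le\ \Rt_k\ \le\ D_k .
\end{multline*}
Then the task set is schedulable, and each $\Rt_k$ bounds the response times of
$\tau_k$.
\end{cor}

\begin{proof}
The left-hand side is at least $\Phi_k(a,b_k)$ for every $a$. Apply
Theorem~\ref{thm:main} with $\tilde a_k=\infty$ and $x_k^a=b_k$.
\end{proof}

The statement in~\cite{source} is the case where $\Rt_k$ equals the left-hand
side.

\subsection{Variable Analysis Window}
\label{sec:variable}

The second test lets the window reach back over earlier jobs of the task. It
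uses the function\footnote{Theorem~26 of~\cite{source} prints $G_i^k$ here. The
intended term is $G_k^i$, as in Lemma~25 there, from which the theorem is
derived.}
\begin{multline*}
\Rt_k^a(b):=\min\left(a+1,\ceil{\frac{D_k-b+aT_k}{T_k}}\right)(C_k+S_k)\\
+\sum_{i\ne k}\ceil{\frac{G_k^i+\Rt_i-b+aT_k}{T_i}}^+C_i+b-aT_k .
\end{multline*}

\begin{cor}[{\cite[Theorem~26]{source}}]\label{cor:variable}
In the model of Section~\ref{sec:model}, suppose that for every $k$ there are
$\tilde a_k\in\Nzero$ and $b_k^a\in[0,aT_k+D_k)$, $a=0,\dots,\tilde a_k$, with
\[
\max_{0\le a\le\tilde a_k}\Rt_k^a(b_k^a)\le\Rt_k\le D_k
\quad\text{and}\quad
\Rt_k^{\tilde a_k}(b_k^{\tilde a_k})\le T_k .
\]
Then the task set is schedulable, and each $\Rt_k$ bounds the response times of
$\tau_k$.
\end{cor}

\begin{proof}
We have $\Rt_k^a(b)=\Phi_k(a,b-aT_k)$. Apply Theorem~\ref{thm:main} with
$x_k^a=b_k^a-aT_k$.
\end{proof}

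The statement in~\cite{source} is the case where $\Rt_k$ equals the maximum.

\subsection{Dominance over Both Tests}
\label{sec:dominance}

Neither test dominates the other~\cite[Section~IV-E]{source}.
Theorem~\ref{thm:main} contains both, and it lets each task choose between them.
This accepts strictly more task sets.

\begin{exmpl}
Let $\tau_1=(1,9,18,10)$, $\tau_2=(6,0,20,10)$ and $\Pi_1=\Pi_2=0$, so that
$G_1^2=G_2^1=0$. Take $\Rt_1=18$ and $\Rt_2=8$. Then $\Phi_1(a,8)=8+10+0=18$ for
all $a$, and $\Phi_2(0,0)=0+6+2=8\le T_2$. Hence Theorem~\ref{thm:main} applies
with $\tilde a_1=\infty$ and $\tilde a_2=0$.

Neither corollary applies, whatever $\Rt_1$ and $\Rt_2$ are.
Corollary~\ref{cor:fixed} requires
$\Rt_2\ge b_2+6\ceil{(20-b_2)/10}\ge12$. It also requires
$b_1+10\ceil{(18-b_1)/10}\le18$, which forces $b_1=8$. Then $N_1^2(8)\ge1$, and
so $\Rt_1\ge24>D_1$. Corollary~\ref{cor:variable} requires $\Phi_1(a,x)\le10$
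for some $a$ and some $x\in[-10a,18)$. But $x+10\,m_1(a,x)\ge10$, with equality
only at $x=-10a\le0$. There $N_1^2(x)\ge1$ because $\Rt_2\ge6$, so
$\Phi_1(a,x)>10$ in all cases.
\end{exmpl}

\section{Comparison with the Original Proof}
\label{sec:comparison}

Several ideas are taken from~\cite{source}: the window with a free starting
point, the split of its length into the task's own activity and interference,
the count of the task's own jobs, and the run $J_0,\dots,J_p$, which plays the
role of an \emph{active interval} there. Such runs resemble the busy periods of
Lehoczky~\cite{lehoczky}. Arguing from the first violation in time is a standard
device in the analysis of EDF, cf.~\cite{liulayland}. For $G_k^i=D_k-C_i$, the
inequality of Lemma~\ref{lem:count} is the known bound with jitter
$\Rt_i-C_i$~\cite{errata,unifying}; see also the workload bound of Bertogna and
Cirinei~\cite{bertogna}. The simplification comes from three changes.

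\paragraph{Units instead of jobs}
In~\cite{source}, the two arguments of the minimum $G_k^i$ are treated
separately and then combined (Lemmas~20--22). The term $D_k-C_i$ is the delicate
one, since more than $N_k^i(x)$ jobs can touch the window. It is handled by
isolating the last job, distinguishing cases, and trading execution time between
the two ends of the window. Each single \emph{unit}, however, occurs at most
$N_k^i(x)$ times, and both arguments of the minimum appear together
in~\eqref{eq:range}. The first and last jobs need no special treatment.

\paragraph{One overrun instead of two inductions}
Each original test has its own induction over the jobs in priority order. The
second needs Lemma~25 and an additional invariant that limits the length of
active intervals. Here, \eqref{eq:young} holds for all jobs at once, and the
choice $a=\min(p,\tilde a_k)$ replaces that invariant: a late job and an overlong
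run produce the same impossible window. Since the jobs are never put in priority
order, ties need not be resolved consistently.

\paragraph{One priority threshold instead of processor states}
The original analysis classifies time relative to the current job of $\tau_k$,
which changes within the window. It introduces three processor states and five
time measures, converts them into measures relative to one job, and derives a
general response-time bound (Lemmas~8, 10 and~12--15, Proposition~16 and
Corollary~17). We compare every job with the constant $\Pi_k$ from the start, and
we only need (i) and~(ii) to cover the window, not to partition it. What remains
of these steps and of Lemmas~18 and~19 is one use of P1 and P2.

\section{Conclusion}

The fixed-window and variable-window tests for self-suspending sporadic tasks
under preemptive uniprocessor EL scheduling are instances of one theorem. Its
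proof consists of a double count of execution units and the examination of one
window before the first overrun. It retains arbitrary deadlines, arbitrary
relative priority points and the response-time bounds of~\cite{source}, and it
shows that the choice between the two tests can be made task by task.

\begin{thebibliography}{99}

\bibitem{aromolo}
F.~Aromolo, A.~Biondi, and G.~Nelissen.
Response-time analysis for self-suspending tasks under EDF scheduling.
In \emph{ECRTS}, pages 13:1--13:18, 2022.

\bibitem{bertogna}
M.~Bertogna and M.~Cirinei.
Response-time analysis for globally scheduled symmetric multiprocessor
platforms. In \emph{RTSS}, 2007.

\bibitem{errata}
K.~Bletsas, N.~C. Audsley, W.-H. Huang, J.-J. Chen, and G.~Nelissen.
Errata for three papers (2004-05) on fixed-priority scheduling with
self-suspensions. \emph{Leibniz Trans. Embedded Systems}, 5(1):02:1--02:20,
2018.

\bibitem{unifying}
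J.-J. Chen, G.~Nelissen, and W.-H. Huang.
A unifying response time analysis framework for dynamic self-suspending tasks.
In \emph{ECRTS}, pages 61--71, 2016.

\bibitem{review}
J.-J. Chen et~al.
Many suspensions, many problems: a review of self-suspending tasks in real-time
systems. \emph{Real-Time Systems}, 55(1):144--207, 2019.

\bibitem{frichert}
M.~Frichert, M.~G\"unzel, M.~Sudvarg, and J.-J. Chen.
Comments paper: Counterexample for schedulability analysis for self-suspending
tasks under EDF-Like scheduling. arXiv:2610.26274, 2026.

\bibitem{requirement}
M.~G\"unzel, F.~Aromolo, A.~Biondi, and J.-J. Chen.
Requirement-based analysis of self-suspending tasks under EDF.
In \emph{RTSS}, pages 528--540, 2025.

\bibitem{counter}
M.~G\"unzel and J.-J. Chen.
Correspondence article: Counterexample for suspension-aware schedulability
analysis of EDF scheduling. \emph{Real-Time Systems}, 56(4):490--493, 2020.

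\bibitem{source}
M.~G\"unzel, K.-H. Chen, and J.-J. Chen.
EDF-Like scheduling for self-suspending real-time tasks.
arXiv:2111.09725, 2021.

\bibitem{edf20}
M.~G\"unzel, G.~von~der Br\"uggen, and J.-J. Chen.
Suspension-aware earliest-deadline-first scheduling analysis.
\emph{IEEE Trans. Computer-Aided Design of Integrated Circuits and Systems},
39(11), 2020.

\bibitem{conference}
M.~G\"unzel, G.~von~der Br\"uggen, K.-H. Chen, and J.-J. Chen.
EDF-Like scheduling for self-suspending real-time tasks.
In \emph{RTSS}, pages 172--184, 2022.

\bibitem{lehoczky}
J.~P. Lehoczky.
Fixed priority scheduling of periodic task sets with arbitrary deadlines.
In \emph{RTSS}, 1990.

\bibitem{leontyev}
H.~Leontyev and J.~H. Anderson.
Generalized tardiness bounds for global multiprocessor scheduling.
In \emph{RTSS}, 2007.

\bibitem{liulayland}
C.~L. Liu and J.~W. Layland.
Scheduling algorithms for multiprogramming in a hard-real-time environment.
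\emph{Journal of the ACM}, 20(1):46--61, 1973.

\bibitem{wang}
Y.~Wang, B.~Lv, Q.~Zhou, J.~Li, and T.~Tan.
Schedulability analysis for self-suspending tasks under EDF-Like scheduling.
\emph{IEEE Trans. Computers}, 74(7):2364--2375, 2025.

\end{thebibliography}

\end{document}
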